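# THREE WINDOWS SUFFICE: A SHORT PROOF OF A CORRECTED DELAY THEOREM FOR FACTOR-LOADING BREAKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A break in the loading space of a factor model can be monitored by comparing estimates from two adjacent windows. The main theorem of the FLARE paper bounds the delay of such a detector under weak factors. We show that this theorem is false as printed, so it has no proof at full strength: in a Gaussian model that meets its hypotheses, no procedure attains its conclusion. We then give a short proof of a corrected theorem. Its main step is a triangle inequality over three consecutive windows, and it needs no Gaussian approximation, mixing condition, or analysis of windows that contain the break. For the angle statistic and an encoder with a tail bound, we recover the claimed false-alarm guarantee and delay upper bound under a stronger signal condition. A lower bound shows that this condition is necessary up to a constant once the target run length exceeds a fixed power, greater than one, of the window length.

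## 1 INTRODUCTION

Large panels of time series are often summarized by a few common factors, and a forecaster built on them must react when their loading space moves. FLARE (Anonymous, n.d.) looks for such moves by applying a CUSUM rule to the distance between two adjacent windows of length $h$. Let $\theta$ be the angle of the break, $\rho$ the subspace error on one window, and $\gamma$ the target average run length (ARL). Theorem 3 of that paper asserts that

$$\rho^2\theta^{-2}\log\gamma=o(h) \tag{1}$$

implies

$$\mathrm{ARL}\ge\gamma,\qquad \hat\tau-\tau=h+\mathcal O_P(\rho^2\theta^{-2}\log\gamma), \tag{2}$$

where $\tau$ is the break time and $\hat\tau$ is the time reported by the detector.

This assertion cannot hold in full, because (1) admits breaks far below the noise level $\rho$. The original argument also uses two premises that are missing from the statement: $\theta\gg\rho$, and a threshold of order $\log\gamma$. Even with them a step is missing. The argument accumulates drift over many splits, but only the split at $\tau$ has one window wholly in each regime.

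We supply that step by looking at three windows. If the first precedes the break and the third follows it, their estimates are far apart. The middle estimate, whatever it is, must then be far from one of them, and the detector records both distances.

We make three contributions.

1. We prove a false-alarm bound and a delay bound for the CUSUM rule by elementary arguments (Theorem 3).
2. We give explicit calibrations that yield (2) as an upper bound (Corollary 4).
3. We refute the printed theorem and show that the boundary for detection within two windows is $\theta^2\asymp\rho^2\log(\gamma/h)$ (Theorem 5).

**Notations.** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. The laws with a break at $\tau$ and with no break are $\mathbb P_\tau$ and $\mathbb P_\infty$. Limits are taken as $p,h\to\infty$ with the rank $r$ fixed, and inequalities in asymptotic statements hold for all large $p,h$.

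## 2 RELATED WORK

**Sequential detection and its limits.** The CUSUM rule is due to Page (1954). Lorden (1971) and Lai (1998) relate the best delay to $\log\gamma$ divided by the information in one observation. Our sequential lower bound follows Lai's method of selecting a block with few false alarms and changing measure on it. Our counterexample uses Le Cam's two-point method, as does Theorem 5(i) of the FLARE paper, which already conflicts with the range allowed by (1).

**Detection through estimation.** Yu et al. (2020) control the run length by a union bound and detect a mean change through one large contrast. Theorem 3(i) and the first case in our delay proof are variants of that standard argument. Shekhar & Ramdas (2023) reduce change detection to confidence sequences. Our additional step concerns thresholds that no single contrast is guaranteed to exceed.

**Overlapping windows and subspace monitoring.** Ray Choudhury & Xie (2026) split the delay into a mixed-window phase and a post-change phase. Nie & Yue (2026) account for the dependence among overlapping windows, and Koman (2026) studies null laws and local power for distances between rolling projectors. Our matrix inequality is a Frobenius sin-Θ bound (Davis & Kahan, 1970), derived from the identity used by Hoffman & Wielandt (1953). We know of no earlier use of the three-window step for a CUSUM delay bound, and of no other proof of the FLARE theorem.

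## 3 FRAMEWORK

### 3.1 PROBLEM SETUP

The observations are $X_t=\Lambda^{(j)}f_t+e_t\in\mathbb R^p$, with $j=0$ for $t\le\tau$ and $j=1$ afterwards. Both segments are stationary and have length at least $\Delta\ge2h$. The loading spaces have dimension $r$, projectors $P_0,P_1$, and largest principal angle $\theta\in(0,\pi/2]$, so that $\|P_0-P_1\|=\sin\theta$. The factor strength is of order $p^\delta$ for a fixed $\delta\in(0,1]$, and $\rho=p^{-\delta/2}h^{-1/2}$.

### 3.2 ENCODER AND DETECTOR

From the window $(t-h,t]$, an encoder returns orthonormal vectors $u_{t,1},\dots,u_{t,K}$ and weights $w_{t,1}\ge\dots\ge w_{t,K}\ge0$, where $K\ge r$. Set $w_{t,i}=0$ for $i>K$, and define

$$C_t=\sum_{i\le K}w_{t,i}u_{t,i}u_{t,i}^\top,\qquad \widehat P_t=\sum_{i\le r}u_{t,i}u_{t,i}^\top .$$

A window is *pure* if it lies inside one segment $j$. Its error is then $\varepsilon_t=\|\widehat P_t-P_j\|$.

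Let $\hat\sigma_t>0$ be a scale computed from the data up to time $t$. Given a drift $k\ge0$ and a threshold $c>0$, the detector starts from $g_{2h-1}=0$ and computes

$$Z_t=\|C_t-C_{t-h}\|_F^2/\hat\sigma_t,\qquad g_t=(g_{t-1}+Z_t-k)_+ .$$

When $g_t>c$, it raises an alarm and resets $g_t$ to zero. Let $N$ be the number of steps up to and including the first alarm, so $\mathrm{ARL}=\mathbb E_\infty N$. Let $\nu$ be the time of the first alarm after $\tau$.

The deployed FLARE statistic uses the weights $\log(1+\lambda_i)$, where $\lambda_i$ are the window eigenvalues. The *angle detector* uses $K=r$, unit weights, and $\hat\sigma_t=\rho^2$. Up to normalization, this is the statistic for which the original delay argument is written.

## 4 THEORETICAL GUARANTEES

The following assumptions are understood uniformly in $t$.

**Assumption 1 (Subspace rate).** *On pure windows, $\varepsilon_t=\mathcal O_P(\rho)$.*

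**Assumption 2 (Weights and scale).** *There are deterministic sequences $a\ge0$ and $b,\eta>0$ with $\mathbb P(\hat\sigma_t\le b^2\eta^2)\to1$ and, on pure windows, $\mathbb P(w_{t,r+1}\le a,\ w_{t,r}\ge a+b)\to1$.*

Assumption 1 is the encoder assumption of the FLARE paper, applied to the leading $r$ directions. Assumption 2 expresses the normalization as an angular noise level $\eta$. The angle detector satisfies it automatically, with $a=0$, $b=1$, and $\eta=\rho$.

**Theorem 3 (Corrected detection delay).**

*(i) Let $\beta=\sup_t\mathbb E_\infty\min\{1,(Z_t-k)_+/c\}$. Then $\mathbb P_\infty(N\le x)\le\beta x$ for all $x\ge0$. If $\beta\le1/(2\gamma)$, then $\mathrm{ARL}\ge\gamma$.*

*(ii) Under Assumptions 1–2, suppose that*

$$\rho=o(\theta),\qquad k\le\frac{\sin^2\theta}{64\eta^2},\qquad \eta^2\theta^{-2}c=o(h).$$

*Then*

$$\mathbb P_\tau\Big(\nu-\tau\le h+\frac{72\,\eta^2c}{\sin^2\theta}\Big)\to1 .$$

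*In particular, if $h=o(\Delta)$, any location estimate within $\mathcal O(h)$ of $\nu$ has error $o_P(\Delta)$.*

Take $k$ bounded and grant the premises of the original argument: $\theta\gg\rho$, $\eta\asymp\rho$, and $c\asymp\log\gamma$. The remaining condition in (ii) is then (1), and the conclusion is the delay upper bound in (2). We next choose $k$ and $c$ so that the ARL guarantee holds as well.

**Corollary 4 (Calibration).** *Consider the angle detector under Assumption 1.*

*(a) If $\gamma>1$ and $k$ are fixed and $\rho=o(\theta)$, some constant threshold gives $\mathrm{ARL}\ge\gamma$ and $\mathbb P_\tau(\nu-\tau\le h)\to1$.*

*For the next two parts, suppose that for some constant $A$, pure windows satisfy*

$$\mathbb P(\varepsilon_t^2>x\rho^2)\le Ae^{-x/A}+\frac1{8\gamma}\qquad(x\ge0). \tag{3}$$

*Put $B=8rA$ and $k=B\log_+(4B^2\gamma/c)$. Then $\mathrm{ARL}\ge\gamma$, and the following bounds hold with probability tending to one.*

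*(b) If $\gamma\to\infty$ and $\theta^2\ge384B\rho^2\log\gamma$, the choice $c=\log\gamma$ gives $\nu-\tau\le h+\mathcal O(\rho^2\theta^{-2}\log\gamma)$.*

*(c) If $\gamma/h\to\infty$ and $\theta^2\ge384B\rho^2\log(\gamma/h)$, the choice $c=h$ gives $\nu-\tau\le h+\mathcal O(h\rho^2\theta^{-2})=h+o(h)$.*

Condition (3) is an addition to the original hypotheses. Proposition A.1 removes it from (b) for mixing data, at the price of modifying the encoder.

For the lower bounds we use the following *Gaussian model*. Let $r=1$, and let all $f_t\sim\mathcal N(0,1)$ and $e_t\sim\mathcal N(0,I_p)$ be independent. Let $\Lambda^{(j)}=p^{\delta/2}v_j$, where $v_0,v_1$ are unit vectors at angle $\theta$ in a known plane. The encoder performs PCA within that plane.

**Theorem 5 (Counterexample and detection boundary).** *The Gaussian model satisfies Assumption 1, and it satisfies (3) when $\log\gamma=o(h)$. If $\Delta/h\to\infty$, it satisfies both assumptions of the FLARE paper. Moreover:*

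*(i) Let $\theta=\rho h^{-1/4}$, $\Delta=\lceil h^{5/4}\rceil$, and $2\le\gamma\le h^2$. Then (1) holds, but no estimator satisfies $\hat\tau-\tau=o_P(\Delta)$ for both $\tau=\Delta$ and $\tau=2\Delta$. Hence (1) does not imply (2).*

*(ii) Let $\gamma>8h$, and let $R$ be any stopping time with $\mathbb E_\infty R\ge\gamma$. For some $\tau\ge\lfloor\gamma/2\rfloor$,*

$$\mathbb P_\tau(R\le\tau+2h\mid R>\tau)\le\frac{\theta^2/\rho^2+\log2}{\log(\gamma/(8h))}.$$

*If also $\mathbb P_\infty(R>\gamma)\ge1/2$, one can take $\tau\le\gamma$.*

Part (i) applies whether $\hat\tau$ means the alarm time or the estimated location. Part (ii) shows that reading (2) as an upper bound does not rescue it.

Part (ii) also matches Corollary 4(c). For $\tau\le\gamma$, our detector has no alarm through time $\tau$ with probability at least $1/2$, so its delay guarantee survives conditioning on that event. Thus, when $\gamma/h\to\infty$ and $\log\gamma=o(h)$, the boundary for detection within $2h$ steps is $\theta^2\asymp\rho^2\log(\gamma/h)$. If $\gamma\ge h^{1+\epsilon}$ for a fixed $\epsilon>0$, this is the condition of Corollary 4(b) up to a constant.

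## 5 CONCLUSION

The printed FLARE delay theorem is false, and a corrected version follows from a comparison of three windows. Our result is weaker than the printed claim in four ways. It needs a larger break, and it bounds the delay only from above. For growing $\gamma$, it needs a tail bound or a modified encoder. Finally, it gives the rate $\rho$ for the angle detector, while the log-weighted statistic is covered at its own noise level $\eta$. Determining $\eta$ for FLARE's estimated scale is left open.

## REFERENCES

Anonymous. FLARE: Factor-loading-break-triggered adaptive readout for high-dimensional time series under regime shift. Manuscript under review, n.d.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

A. J. Hoffman and H. W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Mathematical Journal*, 20(1):37–39, 1953.

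D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17(18):1–40, 2016.

A. Koman. Error propagation in spectral functionals of shrinkage covariance estimators: Perturbation bounds and calibrated inference. arXiv:2607.06373, 2026.

T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory*, 44(7):2917–2929, 1998.

G. Lorden. Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics*, 42(6):1897–1908, 1971.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

S. Nie and Y. Yue. Online change-point detection with persistent Laplacian features. arXiv:2607.08635, 2026.

E. S. Page. Continuous inspection schemes. *Biometrika*, 41:100–115, 1954.

J. Ray Choudhury and Y. Xie. High-dimensional robust change-point detection via angular kernel statistics. arXiv:2605.25855, 2026.

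S. Shekhar and A. Ramdas. Reducing sequential change detection to sequential estimation. arXiv:2309.09111, 2023.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Yu, O. H. Madrid Padilla, D. Wang, and A. Rinaldo. A note on online change point detection. arXiv:2006.03283, 2020.

## A TECHNICAL DETAILS

This appendix is not needed for the results of Section 4. The first statement uses the majority construction of Nemirovsky & Yudin (1983), in the metric form of Hsu & Sabato (2016).

**Proposition A.1 (Removing the tail condition).** *Suppose that each segment of $(X_t)$ is $\alpha$-mixing with $\alpha(\ell)\le Ce^{-\ell/C}$ for a constant $C$. Let $\gamma\to\infty$ with $\log^2\gamma=o(h)$, and put $J=\lceil\log_2(8\gamma)\rceil$ and $\ell=\lfloor h/(2J)\rfloor$. Suppose that Assumption 1 holds at window length $\ell$, with rate $p^{-\delta/2}\ell^{-1/2}$.*

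*Then there are a modified encoder, a calibration, and a constant $M$ for which the angle detector has $\mathrm{ARL}\ge\gamma$ and satisfies the delay bound of Corollary 4(b) whenever $\theta^2\ge M\rho^2\log\gamma$.*

**Remark A.2 (Scope).** The Gaussian model explains two further restrictions. We use the notation of Appendix B.3.

*The delay can be shorter than $h$.* Take the angle detector with $\theta=\pi/2$ and $k+c=o(\rho^{-2})$. At $t=\tau+\lceil3h/4\rceil$, the planar second-moment matrix divided by $p^\delta$ tends in probability to $\mathrm{diag}(1/4,3/4)$ in the basis $(v_0,v_1)$. The preceding window is pure, so $\rho^2Z_t\to2$ in probability. Hence $\mathbb P_\tau(\nu\le t)\to1$.

*Log weights do not have noise level $\rho$.* Under the null, the top window eigenvalue is within $|S_{yz}|=\mathcal O_P(\sqrt{\lambda/h})$ of $S_{yy}$ with probability tending to one. The central limit theorem then gives $\sqrt h\,(w_{t,1}-w_{t-h,1})\Rightarrow\mathcal N(0,4)$. Also $\|C_t-C_{t-h}\|_F\ge|w_{t,1}-w_{t-h,1}|$, while $b=\mathcal O(\log p)$ gives $b^2\rho^2=o(1/h)$. Any scale with $\eta=\mathcal O(\rho)$ therefore makes $Z_t$ diverge in probability when there is no break.

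## B TECHNICAL PROOFS

### B.1 FALSE ALARMS AND DETECTION DELAY

*Proof of Theorem 3.* (i) We always have $g_t\le\sum_{s\le t}(Z_s-k)_+$. An alarm within $x$ steps therefore forces the sum of $\min\{1,(Z_s-k)_+/c\}$ over those steps to be at least one. Markov's inequality gives $\mathbb P_\infty(N\le x)\le\beta x$. If $\beta\le1/(2\gamma)$, then

$$\mathbb E_\infty N\ge\int_0^{2\gamma}\Big(1-\frac{x}{2\gamma}\Big)dx=\gamma .$$

(ii) Put $L=\sin^2\theta/(4\eta^2)$, so that $k\le L/16$. Call a pure window *accurate* if its weights are separated as in Assumption 2 and its error is at most $(\sin\theta)/4$. Each pure window is accurate with probability $1-o(1)$, uniformly.

Let $s$ and $t$ end accurate windows on opposite sides of the break. Complete their vectors to orthonormal bases of $\mathbb R^p$. Summing the squares of $u_{s,i}^\top(C_s-C_t)u_{t,j}$ gives

$$\|C_s-C_t\|_F^2=\sum_{i,j}(w_{s,i}-w_{t,j})^2\langle u_{s,i},u_{t,j}\rangle^2\ge b^2\|\widehat P_s-\widehat P_t\|_F^2\ge b^2\eta^2L. \tag{4}$$

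The first inequality uses $|w_{s,i}-w_{t,j}|\ge b\,|\mathbf 1_{i\le r}-\mathbf 1_{j\le r}|$ and the same identity for the projectors. The second uses $\|\widehat P_s-\widehat P_t\|\ge\sin\theta-\varepsilon_s-\varepsilon_t\ge(\sin\theta)/2$.

If $L>k+c$, apply (4) with $s=\tau$ and $t=\tau+h$. With probability $1-o(1)$ we get $Z_{\tau+h}\ge L>k+c$, and so $\nu\le\tau+h$.

Otherwise $c\ge15L/16$, and $n=\lceil16c/L\rceil$ satisfies $n\le18c/L=o(h)$. For $1\le m\le n$, consider the three windows ending at $\tau+m-h$, $\tau+m$, and $\tau+m+h$. Since $n\le h$, the outer two are pure and lie on opposite sides of the break. Call $m$ *good* if both are accurate and $\hat\sigma_{\tau+m},\hat\sigma_{\tau+m+h}\le b^2\eta^2$. For good $m$, the triangle inequality and (4) give

$$Z_{\tau+m}+Z_{\tau+m+h}\ge\frac{\|C_{\tau+m+h}-C_{\tau+m-h}\|_F^2}{2b^2\eta^2}\ge\frac L2 .$$

On $n$ consecutive steps without an alarm, the $Z_t$ sum to at most $c+nk$, because $g_t\ge g_{t-1}+Z_t-k$. So if $\nu>\tau+h+n$, the number $G$ of good indices satisfies

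$$\frac{GL}2\le\sum_{m=1}^n(Z_{\tau+m}+Z_{\tau+m+h})\le2(c+nk)\le\frac{nL}4 .$$

At least half of the indices are then bad. The expected fraction of bad indices is $o(1)$, so this event has probability $o(1)$ by Markov's inequality. Finally, $n\le18c/L=72\eta^2c/\sin^2\theta$. □

### B.2 CALIBRATION

*Proof of Corollary 4.* The matrix $\widehat P_t-\widehat P_{t-h}$ has rank at most $2r$. Under the null, it follows that

$$Z_t\le8r\max(\varepsilon_t,\varepsilon_{t-h})^2/\rho^2. \tag{5}$$

For (a), choose a constant $z>0$ with $\mathbb P_\infty(Z_t>z)\le1/(4\gamma)$, and take $c=4\gamma z$. Then $\beta\le1/(4\gamma)+z/c=1/(2\gamma)$. Theorem 3 applies, and its extra delay term is eventually smaller than one.

Under (3), inequality (5) gives $\mathbb P_\infty(Z_t>x)\le Be^{-x/B}+1/(4\gamma)$. Hence

$$\beta=\sup_t\int_0^1\mathbb P_\infty(Z_t>k+cy)\,dy\le\frac{B^2e^{-k/B}}c+\frac1{4\gamma}\le\frac1{2\gamma}.$$

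Eventually $k\le2B\log\gamma$ in (b), and $k\le2B\log(\gamma/h)$ in (c). Since $\sin^2\theta\ge\theta^2/3$, both cases give $k\le\sin^2\theta/(64\rho^2)$. Both also give $\rho=o(\theta)$ and $\rho^2\theta^{-2}c=o(h)$, so Theorem 3(ii) applies. □

### B.3 COUNTEREXAMPLE AND DETECTION BOUNDARY

We use Pinsker's inequality, $|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ (Tsybakov, 2009). We also use $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$, which follows by restricting both laws to $\{E,E^c\}$.

*Proof of Theorem 5.* We first check the assumptions. Put $\lambda=p^\delta$, which is eventually at least $7$. On a pure window, the planar coordinates along and across the loading are independent variables $y_t\sim\mathcal N(0,1+\lambda)$ and $z_t\sim\mathcal N(0,1)$. Let $S_{yy},S_{yz},S_{zz}$ be their sample second moments. Conditioning on the $y_t$ shows that $\xi=S_{yz}\sqrt{h/S_{yy}}$ is standard normal.

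The Chernoff bound for either tail of $\chi_h^2/h$ at level $x$ is $(xe^{1-x})^{h/2}$. Outside an event of probability at most $2e^{-h/11}$, we therefore have $S_{yy}\ge(1+\lambda)/2$ and $S_{zz}\le2\le S_{yy}/2$. The angle $\phi$ between the leading eigenvector and the loading then satisfies $|\phi|<\pi/4$ and $\tan2\phi=2S_{yz}/(S_{yy}-S_{zz})$. Thus

$$\varepsilon_t^2=\sin^2\phi\le4S_{yz}^2/S_{yy}^2\le8\xi^2\rho^2 .$$

It follows that $\mathbb P(\varepsilon_t^2>x\rho^2)\le2e^{-x/16}+2e^{-h/11}$. This gives Assumption 1, and it gives (3) with $A=16$ when $\log\gamma=o(h)$.

The FLARE paper further requires a nondegenerate factor covariance, bounded noise covariance, geometric mixing, bounded eighth moments, and sub-Weibull scores. All hold for these independent Gaussian variables. Its clause on heteroskedastic noise does not apply.

Next, the covariances $\Sigma_j=I+\lambda v_jv_j^\top$ have equal determinants, and $\Sigma_0^{-1}=I-\frac{\lambda}{1+\lambda}v_0v_0^\top$. The divergence of one post-change observation from one pre-change observation is therefore

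$$\tfrac12\operatorname{tr}\big(\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\big)=\frac{\lambda^2\sin^2\theta}{2(1+\lambda)}\le\frac{\theta^2}{2h\rho^2}. \tag{6}$$

(i) Condition (1) holds because $\rho^2\theta^{-2}\log\gamma\le2\sqrt h\log h$. The laws $\mathbb P_\Delta$ and $\mathbb P_{2\Delta}$ of the whole stream differ in only $\Delta$ independent observations. By (6), their divergence is $\mathcal O(h^{-1/4})$. Pinsker's inequality shows that they assign asymptotically equal probabilities to $\{\hat\tau\le3\Delta/2\}$.

An error of $o_P(\Delta)$ under both laws would make these probabilities tend to $1$ and $0$, which is impossible. Since (1) and (2) would give an error of $\mathcal O_P(h)=o_P(\Delta)$, conclusion (2) fails.

(ii) Put $\pi_0=8h/\gamma<1$, $\tau_i=\lfloor\gamma/2\rfloor+2hi$, and $q_i=\mathbb P_\infty(R>\tau_i)$. Some $i\ge0$ satisfies $q_{i+1}>(1-\pi_0)q_i$, since otherwise

$$\mathbb E_\infty R\le\tau_0+2h\sum_{i\ge0}(1-\pi_0)^i\le3\gamma/4 .$$

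If $\mathbb P_\infty(R>\gamma)\ge1/2$, such an $i$ exists below $i_*=\lfloor\gamma/(4h)\rfloor$, and then $\tau_i\le\gamma$. Indeed, otherwise $\mathbb P_\infty(R>\gamma)\le q_{i_*}\le e^{-\pi_0i_*}\le e^{-2+\pi_0}<1/2$.

Take $\tau=\tau_i$. Then $q_i>0$ and $\mathbb P_\infty(R\le\tau+2h\mid R>\tau)<\pi_0$. Condition both $\mathbb P_\tau$ and $\mathbb P_\infty$ on $\{R>\tau\}$. The first $\tau$ observations have the same law under both, and later observations remain independent of them. By (6), the divergence up to time $\tau+2h$ is at most $\theta^2/\rho^2$. Applying the second inequality stated above to $E=\{R\le\tau+2h\}$ gives the result. □

### B.4 REMOVING THE TAIL CONDITION

*Proof of Proposition A.1.* In each window, run the encoder on $J$ blocks of length $\ell$ separated by gaps of length $\ell$. For each resulting projector, find the smallest closed spectral-norm ball around it that contains more than half of the $J$ projectors. Return a projector whose ball is smallest.

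On a pure window, there is a radius $d=\mathcal O(\rho\sqrt{\log\gamma})$ such that each block has error above $d$ with probability at most $1/16$. By induction from the definition of $\alpha$-mixing, any given $\lceil J/2\rceil$ blocks all fail with probability at most $4^{-J}+J\alpha(\ell)$. So at least half of the blocks fail with probability at most

$$2^J\big(4^{-J}+J\alpha(\ell)\big)\le\frac1{8\gamma}+16\gamma J\alpha(\ell)\le\frac1{4\gamma},$$

where the last step uses $\ell/\log\gamma\to\infty$.

Otherwise, more than half of the projectors lie within $d$ of the truth. The selected ball then has radius at most $2d$ and contains one of them, so the returned error is at most $3d$.

Take $k=72rd^2/\rho^2=\mathcal O(\log\gamma)$ and $c=\log\gamma$. By (5), $\beta\le1/(2\gamma)$. For $M$ large enough, we also have $k\le\sin^2\theta/(64\rho^2)$ and $3d\le(\sin\theta)/4$. The proof of Theorem 3(ii) uses Assumption 1 only to make pure windows accurate with probability $1-o(1)$, so it applies unchanged. □
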